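# Sharp Trade-offs between Tangential and Normal Steps for a Class of Infeasible Methods over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential linearized proximal gradient method (SLPG) of Xiao, Liu and Yuan minimizes $f+r$ over $n\times p$ matrices with orthonormal columns, where $f$ is smooth and $r$ is convex and Lipschitz. It alternates tangential steps, which reduce the objective, with normal steps, which restore feasibility. It reaches substationarity $\varepsilon$ and feasibility violation $\varepsilon^2$ within $O(\varepsilon^{-2})$ steps of each kind. We determine how many normal steps can be skipped when the tangential steps are exact and their stepsizes are bounded.

With a budget of $N\ge C\varepsilon^{-2}$ tangential steps, the worst-case number $R$ of normal steps satisfies $1+R=\Theta(1+\varepsilon^{-3}/N)$ for smooth and $\ell_{2,1}$-regularized problems. For $\ell_1$-regularized problems with $p\ge3$, it satisfies $1+R=\Theta(1+\varepsilon^{-4}/N)$. Thus, at its original iteration complexity, SLPG needs only $\Theta(\varepsilon^{-1})$ normal steps in the first case, and can save no more than a constant factor in the second. These lower bounds hold for a fixed regularizer in fixed dimension, once $n-p$ exceeds an absolute constant, even if the steps are chosen with full knowledge of the problem. On spheres of growing dimension, we obtain the same two exponents, for $r=0$ and for a suitable convex $r$, for linear-span methods with unrestricted stepsizes whose output is no worse than their initial point.

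## 1 Introduction

### 1.1 Problem description

We consider the composite problem

$$
\min_{X\in\mathbb R^{n\times p}}\ F(X):=f(X)+r(X)\qquad\text{s.t.}\quad X^\top X=I_p. \tag{COS}
$$

Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$.

**Assumption 1 (blanket assumption).** There is a constant $L\ge1$ such that

- $r$ is convex and $L$-Lipschitz;
- $f$ is differentiable, and on $\{X:\|X\|_2\le2\}$ its gradient is $L$-Lipschitz and has Frobenius norm at most $L$.

Two families of regularizers, both used in sparse principal component analysis, turn out to behave differently.

**Problem 1 (entrywise sparsity).** $r(X)=\gamma\|X\|_1=\gamma\sum_{i,j}|X_{ij}|$ with $\gamma>0$.

**Problem 2 (row sparsity).** $r(X)=\sum_i\gamma_i\|X_{i\cdot}\|_2$ with $\gamma_i\ge0$. This includes the smooth case $r=0$.

In both problems, $f$ is any function allowed by Assumption 1.

### 1.2 Existing methods

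Feasible methods return to the manifold after every step. Riemannian gradient descent [5] and the manifold proximal gradient method [9] use $O(\varepsilon^{-2})$ retractions to reach accuracy $\varepsilon$. Jiang et al. [11, Table 1] count gradients, retractions and proximal mappings separately for a range of nonsmooth methods. The smallest retraction count listed there is $O(\varepsilon^{-2})$.

Infeasible methods make the return cheaper. Xiao, Liu and Yuan [16] proposed SLPG, in which every tangential step is followed by one Newton–Schulz step. Their Theorem 1 bounds the best substationarity in $k$ iterations by $O(k^{-1/2})$, and the best feasibility violation by $O(k^{-1})$. Related methods include landing [1], its nonsmooth versions [10], a safeguarded proximal-linear method [17], and gradient descent with one Newton–Schulz iteration per step [13].

Restoring feasibility only when necessary is an older idea. In smooth constrained optimization, Bielschowsky and Gomes [4] restore it when the iterate leaves a "trust cylinder" around the feasible set. Our upper bound uses this idea together with a merit function of the kind used in [16].

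Other differences between Problems 1 and 2 are known. Problem 2 has closed-form multipliers [16]. It also satisfies the condition under which Si, Deng and Huang [12] analyze a single-loop ADMM, whereas Problem 1 violates that condition for $p\ge2$. Chen and Huang [8] study the failure of transversality between sparsity patterns and $\mathcal S_{n,p}$. Our $\ell_1$ example exploits such a failure.

The lower bounds of order $\varepsilon^{-2}$ in [6, 7] count evaluations of the objective and its derivatives. We are not aware of an earlier lower bound that trades restoration steps against tangential steps.

### 1.3 Motivation

A tangential step $D$ adds $D^\top D$ to the Gram matrix. This error is of second order, so one may hope to correct it rarely, or only once at the end. On the other hand, these errors are positive semidefinite and never cancel. A path of length $\varepsilon^{-1}$ traversed in $N$ steps accumulates a total error of at least $\varepsilon^{-2}/N$.

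The number of normal steps therefore depends on how much infeasibility can accumulate before progress stops. We show that, in the worst case, this amount has order $\varepsilon$ for Problem 2 and order $\varepsilon^2$ for Problem 1.

### 1.4 Contributions

Let $\varepsilon$ and $\delta$ be the tolerances for substationarity and feasibility. Put $\nu=1$ for Problem 2, and $\nu=2$ for Problem 1 or a general $r$. For a budget of $N\ge C\varepsilon^{-2}$ exact tangential steps, we study the trade-off

$$
1+R\ \asymp\ 1+\frac{1}{N\varepsilon^2\max\{\delta,\varepsilon^\nu\}}, \tag{1.1}
$$

where $R$ counts the normal steps, including any final orthonormalization.

- A lazy variant of SLPG achieves the upper bound in (1.1) under Assumption 1 (Theorem 1).
- No choice of bounded stepsizes and no timing of the normal steps does better in the worst case over $f$ (Theorem 2). This is our main result. It holds for each regularizer of Problem 2, and for each regularizer of Problem 1 if $p\ge3$. It requires $n-p$ to exceed an absolute constant, and the normal steps to be of the spectral type in Definition 2, which includes Newton–Schulz and polar steps.
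- In growing dimension, the exponents persist for linear-span methods with unrestricted stepsizes and memory, if the output is no worse than the initial point (Theorem 3). There, $\nu=1$ is attained by $r=0$, and $\nu=2$ by a specially constructed convex $r$.
- For SLPG itself, with exact tangential steps and a small constant stepsize, the rate $k^{-1/2}$ is sharp. The feasibility rate improves from $k^{-1}$ to $k^{-2}$ and no further (Corollary 2).

For $\delta\le\varepsilon^2$, the two ends of (1.1) are as follows.

| | Normal steps when $N=C\varepsilon^{-2}$ | Tangential steps when $R=1$ |
|---|---|---|
| SLPG [16] | $O(\varepsilon^{-2})$ | not applicable |
| Problem 2 | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3})$ |
| Problem 1, $p\ge3$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |

These results count steps rather than arithmetic operations. They do not cover inexact tangential steps, whose residuals can themselves restore feasibility.

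### 1.5 Notations and organization

We write $E(X)=X^\top X-I_p$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. For $M\succeq0$, we put $\langle y,z\rangle_M=y^\top Mz$ and $\|y\|_M^2=\langle y,y\rangle_M$. The positive constants $c,C$ may change from line to line and never depend on the tolerances.

Section 2 describes the methods, and Section 3 proves the upper bound. Sections 4 and 5 prove the lower bounds. Section 6 concludes.

## 2 Algorithm Description

### 2.1 The tangential step

Following [16], let $\mathcal A(X)=\{X+D: X^\top D+D^\top X=0\}$ and

$$
T_\eta(X)=\mathop{\arg\min}_{Y\in\mathcal A(X)}\ \langle\nabla f(X),Y\rangle+r(Y)+\frac1{2\eta}\|Y-X\|^2. \tag{2.1}
$$

Every $Y=X+D\in\mathcal A(X)$ satisfies

$$
E(Y)=E(X)+D^\top D. \tag{2.2}
$$

If $Y=T_\eta(X)$, strong convexity of (2.1) also gives

$$
\langle\nabla f(X),D\rangle+r(Y)-r(X)\le-\|D\|^2/\eta. \tag{2.3}
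$$

We use the substationarity measure of [9, 16] with a fixed reference stepsize.

**Definition 1.** Let $\mathcal G(X)=\|T_1(X)-X\|$. A point $X$ is *$(\varepsilon,\delta)$-stationary* if $\mathcal G(X)\le\varepsilon$ and $\|E(X)\|\le\delta$.

### 2.2 The normal step

The normal step of SLPG and its final orthonormalization are, respectively,

$$
\mathcal N(X)=X\left(\tfrac32I_p-\tfrac12X^\top X\right),\qquad \mathcal P(X)=X(X^\top X)^{-1/2}.
$$

The map $\mathcal N$ changes an eigenvalue $t$ of $E(X)$ into $-t^2(3-t)/4$. If $\|E(X)\|\le1/4$, the singular value decomposition therefore gives

$$
\|E(\mathcal N(X))\|\le\|E(X)\|^2,\qquad
\max\{\|\mathcal N(X)-X\|,\ \|\mathcal P(X)-X\|\}\le\|E(X)\|. \tag{2.4}
$$

**Definition 2.** Fix $\bar\eta\ge1$. A *schedule* starts from a feasible $X_0$ and takes the following steps in any order.

- A *tangential step* replaces $X$ by $T_\eta(X)$ for some $\eta\in(0,\bar\eta]$.
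- A *normal step* replaces $X$ by $X\omega(X^\top X)$, where $\omega$ is positive on the spectrum of $X^\top X$. Each eigenvalue $t$ of $E(X)$ must move to a value $t'$ with $-|t|\le t'\le\max\{t,0\}$.

The order of the steps and the choices of $\eta$ and $\omega$ may depend on the whole problem.

Both $\mathcal N$ and $\mathcal P$ are normal steps when $\|E(X)\|\le1/4$.

### 2.3 Algorithm

**Algorithm 1 (lazy SLPG).** Input: $X_0\in\mathcal S_{n,p}$, $\varepsilon\in(0,1]$, $\delta\in[0,1/4]$ and $\eta\in(0,1/(10L)]$.

1. Set $X=X_0$, $\varepsilon'=\varepsilon/(10\sqrt L)$ and $\tau=\max\{\delta/2,\ \varepsilon^\nu/(100L)\}$.
2. While $\|E(X)\|>\tau$, replace $X$ by $\mathcal N(X)$.
3. Compute $Y=T_\eta(X)$. If $\|Y-X\|>\eta\varepsilon'$, set $X=Y$ and go to line 2.
4. Return $Y$ if $\tau=\delta/2$, and $\mathcal P(Y)$ otherwise.

## 3 Complexity of Lazy SLPG

Let $\Delta=F(X_0)-\min_{\mathcal S_{n,p}}F$. Assumption 1 gives $\Delta\le4L\sqrt p$.

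### 3.1 Preliminary properties of the iterates

**Lemma 1.** In Algorithm 1, all iterates satisfy $\|E(X)\|\le1/4$ and $F(X)\le F(X_0)$. The tangential displacements $D_k$ satisfy $\sum_k\|D_k\|^2\le2\eta\Delta$. The same holds if line 2 is replaced by one application of $\mathcal N$.

*Proof.* By (2.3), $\|D_k\|\le2L\eta\le1/5$. In both versions, induction using (2.2) and (2.4) shows that the violation is at most $1/8$ before a tangential step and at most $1/4$ after it.

Consider $\mathcal M(X)=F(X)+4L\|E(X)\|$. By (2.2) and (2.3), a tangential step decreases $\mathcal M$ by at least
$$(1/\eta-L/2-4L)\|D_k\|^2\ge\|D_k\|^2/(2\eta).$$
By (2.4), applying $\mathcal N$ or $\mathcal P$ increases $F$ by at most $2L\|E(X)\|$ and decreases the second term by at least $3L\|E(X)\|$. Hence $\mathcal M$ is nonincreasing, and $\mathcal M(X)\ge F(\mathcal P(X))\ge F(X_0)-\Delta$. The claims follow. ∎

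**Lemma 2.** Suppose that $r(Z')\ge r(Z)+\langle W,Z'-Z\rangle-\rho$ for all $Z'$. Then, for every symmetric $\Lambda$,
$$\mathcal G(Z)\le\|\nabla f(Z)+W-Z\Lambda\|+\sqrt\rho .$$

*Proof.* Let $D=T_1(Z)-Z$. Since $\langle Z\Lambda,D\rangle=0$, inequality (2.3) gives $\|D\|^2\le\|\nabla f(Z)+W-Z\Lambda\|\,\|D\|+\rho$. Solving for $\|D\|$ proves the claim. ∎

### 3.2 The upper bound

**Theorem 1.** Under Assumption 1, Algorithm 1 returns an $(\varepsilon,\delta)$-stationary point with objective value at most $F(X_0)$. Its numbers of tangential and normal steps satisfy

$$
N\le1+\frac{200L\Delta}{\eta\varepsilon^2},\qquad
R\le1+\frac{300L\eta\Delta}{\max\{\delta,\varepsilon^\nu\}}.
$$

*Proof.* Every tangential step except the last has length greater than $\eta\varepsilon'$, so Lemma 1 bounds $N$. Together, these steps increase the violation by at most $2\eta\Delta$. Each application of $\mathcal N$ decreases it by at least $3\tau/4$. This bounds $R$, with one step added for $\mathcal P$.

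At the last tangential step, $\|E(Y)\|\le\tau+\varepsilon'^2\le2\tau$. There are $W\in\partial r(Y)$ and a symmetric $\Lambda$ such that
$$\nabla f(X)+W-X\Lambda+(Y-X)/\eta=0.$$
As $X\Lambda$ is orthogonal to $Y-X$, we have $\|X\Lambda\|\le2L$, and hence $\|\Lambda\|\le3L$. For $Z\in\{Y,\mathcal P(Y)\}$, it follows that

$$
\|\nabla f(Z)+W-Z\Lambda\|\le\varepsilon'+4L\|Z-X\|\le2\varepsilon'+4L\|Z-Y\|. \tag{3.1}
$$

If $Y$ is returned, then $\|E(Y)\|\le\delta$, and Lemma 2 gives $\mathcal G(Y)\le2\varepsilon'\le\varepsilon$.

Otherwise, $Z=\mathcal P(Y)$ is feasible, $\|Z-Y\|\le2\tau$ and $\tau=\varepsilon^\nu/(100L)$. For $\nu=2$, apply Lemma 2 with $\rho=4L\tau\ge2L\|Z-Y\|$. This gives
$$\mathcal G(Z)\le2\varepsilon'+8L\tau+2\sqrt{L\tau}\le\varepsilon.$$

For Problem 2, we use $\|(Y^\top Y)^{-1/2}-I_p\|_2\le2\tau$. The matrices $Y$ and $Z$ have the same zero rows, and their normalized nonzero rows differ by at most $4\tau$. Since $(\sum_i\gamma_i^2)^{1/2}\le L$, there is $W'\in\partial r(Z)$ with $\|W'-W\|\le4L\tau$. Lemma 2 with $W'$ and $\rho=0$ gives $\mathcal G(Z)\le2\varepsilon'+12L\tau\le\varepsilon$. ∎

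Given a budget $N\ge C\varepsilon^{-2}$, a stepsize of order $1/(N\varepsilon^2)$ yields the upper bound in (1.1).

## 4 Lower Bounds in Fixed Dimension

We construct a long valley along which one coordinate must oscillate. We then place it on the manifold so that the oscillation is blocked once a small amount of infeasibility has accumulated.

### 4.1 A long valley

The idea of letting a smooth function descend along a fractal curve goes back to Whitney [15]. We use two classical theorems.

- **Assouad's embedding theorem [3].** There are an integer $m$, a constant $C$ and a map $\Gamma_0:\mathbb R\to\mathbb R^m$ such that $|s-s'|^{1/2}\le\|\Gamma_0(s)-\Gamma_0(s')\|\le C|s-s'|^{1/2}$ for all $s,s'$.
- **The $C^{1,1}$ Whitney extension theorem (see [14]).** Let a function $g$ and a vector field $G$ be given on a closed subset of $\mathbb R^d$. Suppose that $\|G(y')-G(y)\|\le C\|y'-y\|$ and $|g(y')-g(y)-\langle G(y),y'-y\rangle|\le C\|y'-y\|^2$ on this set. Then $g$ extends to a function on $\mathbb R^d$ whose gradient is Lipschitz and extends $G$.

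Mollifying $\Gamma_0$ at a small fixed scale gives a smooth curve $\Gamma$ with bounded first and second derivatives and $\|\Gamma(s)-\Gamma_0(s)\|\le1/8$. Put $d=m+3$. For $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb R\times\mathbb R^m\times\mathbb R$, define

$$
\Psi(s,\xi)=\big((1+\xi_1)\cos s,\ (1+\xi_1)\sin s,\ \Gamma(s)+\xi_2,\ \cos s+\xi_3\big),
$$

and let $\mathcal T_\rho=\{\Psi(s,\xi):s\in\mathbb R,\ \|\xi\|\le\rho\}$. These tubes are closed. We write points of $\mathbb R^d$ as $y=(u,w)$, where $w$ is the last coordinate.

If $\|\xi\|,\|\xi'\|\le1/8$ and $|s-s'|\ge1$, then

$$
\|\Psi(s,\xi)-\Psi(s',\xi')\|\ge|s-s'|^{1/2}-\tfrac12\ge\tfrac12|s-s'|^{1/2}. \tag{4.1}
$$

Equal images force $s-s'\in2\pi\mathbb Z$, so $\Psi$ is injective for $\|\xi\|\le1/8$. We may thus regard $s$ and $\xi$ as functions on $\mathcal T_{1/8}$. Locally, $s$ is the polar angle of the first two coordinates. Consequently, $s$ and $\xi$ have bounded first and second derivatives. There is also $\rho_0>0$ such that, for $\rho\le1/16$, the $\rho_0$-neighborhood of $\mathcal T_\rho$ lies in $\mathcal T_{\rho+1/32}$.

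For a constant $K$ to be fixed in Lemma 4, put
$$U=\tfrac K2\|\xi\|^2,\qquad g=U-s.$$

**Lemma 3.** The restriction of $g$ to $\mathcal T_{1/16}$ extends to a function on $\mathbb R^d$ with Lipschitz gradient. On this tube, $c\le\|\nabla g\|\le C$. The constants may depend on $K$.

*Proof.* The first and second derivatives of $g$ are bounded on $\mathcal T_{1/8}$. Taylor's theorem gives the extension conditions for pairs at distance at most $\rho_0$. For all other pairs they follow from the boundedness of $\nabla g$ and from
$$|g(y)-g(y')|\le K+1+4\|y-y'\|^2,$$
which is a consequence of (4.1). Finally, the derivative of $g$ along the bounded vector $\partial_s\Psi$ equals $-1$. This gives the lower bound on $\|\nabla g\|$. ∎

From now on $g$ denotes the extension. Fix a smooth $\pi$-periodic function $\phi$ with $2\le\phi\le4$ and $\phi(s)=3+s$ for $|s|\le\pi/4$. The valley is
$$\mathcal V=\{y\in\mathcal T_{1/8}:U\le\phi(s)\}.$$
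For $K\ge2^{13}$ we have $\mathcal V\subset\mathcal T_{1/32}$, and every $y\in\mathcal V$ satisfies

$$
0\le U\le4,\qquad |w-\cos s|\le\tfrac1{32},\qquad \|y\|\le C(1+|s|^{1/2}). \tag{4.2}
$$

The next lemma shows that gradient steps stay in $\mathcal V$, even if the coordinate $w$ is slowed down or stopped at arbitrary times.

**Lemma 4.** There are absolute constants $K$ and $a_0\in(0,1/16]$ with the following property. Let $y\in\mathcal V$ and
$$y^+=y-aM(\nabla g(y)+z),\qquad 0<a\le a_0,\quad 0\preceq M\preceq2I.$$
Suppose that either

1. $M\succeq\frac12I$ and $\|z\|\le10$, or
2. $M\succeq\frac12\operatorname{diag}(I_{d-1},0)$ and $z=0$.

Then $y^+\in\mathcal V$ and $|s(y^+)-s(y)|\le1/10$.

*Proof.* In the coordinates $(s,\xi)$, the derivative of $U$ along any direction $(\dot s,\xi)$ is $K\|\xi\|^2$. Taking $\dot s=0$ gives $\|\nabla U\|\ge cK\|\xi\|$. If $|\sin s|\ge1/2$, take $\dot s=\xi_3/\sin s$ instead. The image of this direction under the differential of $\Psi$ has last coordinate zero and norm at most $C\|\xi\|$. Therefore

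$$
\|\nabla U\|^2\ge cKU,\qquad\text{and}\qquad\|\nabla_uU\|^2\ge cKU\ \text{ if }|\sin s|\ge\tfrac12, \tag{4.3}
$$

with $c$ independent of $K$.

Let $H=U-\phi(s)$. We choose $K$ large first, and then $a_0$ small in terms of $K$. The step has length at most $C_Ka$, where $C_K$ depends only on $K$. Hence we may assume that the segment $[y,y^+]$ lies in $\mathcal T_{1/16}$, and that $s$ and $H$ vary by at most $1/10$ on it. If $U(y)\le1$, then $H(y)\le-1$ and we are done. Suppose that $U(y)>1$.

In case 1, and in case 2 with $|\sin s|\ge1/2$, inequality (4.3) gives $\|\nabla U\|_M\ge c\sqrt K$. Both $\nabla H$ and $\nabla g+z$ differ from $\nabla U$ by vectors bounded independently of $K$. For large $K$, this implies $\langle\nabla H,\nabla g+z\rangle_M\ge1$. Thus
$$H(y^+)\le H(y)-a+C_Ka^2\le0.$$

In case 2 with $|\sin s|<1/2$, we have $\phi'=1$ along the segment, because $\pi/6+1/10<\pi/4$. So $H-g$ is constant there. Moreover,
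$$g(y^+)\le g(y)-(a-C_Ka^2)\|\nabla g(y)\|_M^2\le g(y).$$
Again $H(y^+)\le0$. ∎

Put $g_1=g+10\sin w$. After decreasing $a_0$ if necessary, the descent lemma gives

$$
\tilde g(y)-\tilde g\big(y-aM\nabla\tilde g(y)\big)\ge\tfrac a2\|\nabla\tilde g(y)\|_M^2,\qquad \tilde g\in\{g,g_1\}, \tag{4.4}
$$

for $0<a\le a_0$ and $0\preceq M\preceq2I$.

### 4.2 Reduction to spheres

Let $n\ge p+d$. We use the following affine subspaces of block-diagonal matrices, padded with zero rows, and call them *slices*:

$$
\begin{aligned}
&\text{Problem 2:}&&X=\operatorname{diag}(x,I_{p-1}),&&x\in\mathbb R^{d+1};\\
&\text{Problem 1:}&&X=\operatorname{diag}(x,B(v),I_{p-3}),&&x\in\mathbb R^{d},\ v=(\beta,b)\in\mathbb R^2,
\end{aligned}
$$

where $x$ is a column vector and

$$
B(v)=\begin{pmatrix}(1+\beta)/2&(1-\beta)/2\\(1-\beta)/2&(1+\beta)/2\\ b/\sqrt2&-b/\sqrt2\end{pmatrix}.
$$

Both parametrizations are isometric. With $e_\pm=(1,\pm1)^\top/\sqrt2$, we have

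$$
B(v)=\begin{pmatrix}e_+\\0\end{pmatrix}e_+^\top+\begin{pmatrix}\beta e_-\\ b\end{pmatrix}e_-^\top,\qquad
B(v)^\top B(v)=e_+e_+^\top+\|v\|^2e_-e_-^\top. \tag{4.5}
$$

So feasibility means $\|x\|=1$ and, for Problem 1, also $\|v\|=1$. Where all coordinates of $x$ and $v$ are positive,

$$
r=r_0\quad\text{(Problem 2)},\qquad r=r_0+2\gamma(\beta-1)_+\quad\text{(Problem 1)}, \tag{4.6}
$$

for an affine function $r_0$ on the slice.

Formula (4.6) explains the difference between the two problems. The circle $\|v\|=1$ is tangent to the line $\beta=1$, where $r$ has a kink. A violation $\|v\|^2-1=t>0$ pushes an arc of length about $2\sqrt t$ across this line.

**Lemma 5.** Suppose that $X$ lies in the slice and $\nabla f(X)$ is parallel to it. Then $T_\eta(X)$ lies in the slice. On the slice, the constraints of (2.1) are $x^\top(x^+-x)=0$ and, for Problem 1, $v^\top(v^+-v)=0$. A normal step stays in the slice and multiplies $x$ and $v$ by positive scalars.

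*Proof.* For each diagonal block, consider the map that negates both its rows and its columns in the full matrix. For Problem 1, consider also the map that exchanges the two columns of the block $B$, exchanges its first two rows, and negates its third row.

These maps are isometries that preserve $r$ and $\mathcal A(X)$ and fix $X$ and $\nabla f(X)$. Hence they fix the unique solution of (2.1). That solution is therefore block diagonal, where each entry of the identity block counts as a separate block. Its $3\times2$ block has the form (4.5), except that the first summand may have a different coefficient.

The constraint in (2.1) forces this coefficient and the entries of the identity block to remain $1$. What remains of the constraint is as stated. The claim about normal steps follows from (4.5) and from $\omega(1)=1$ whenever $1$ is an eigenvalue of $X^\top X$. ∎

We use charts that are unchanged by normal steps. Given a unit vector $o$ and a matrix $Q$ whose columns form an orthonormal basis of $o^\perp$, put

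$$
\zeta(x)=\frac{Q^\top x}{o^\top x},\qquad J(x)=\frac{Q-o\,\zeta(x)^\top}{o^\top x}.
$$

Then $J(x)$ is the transposed Jacobian of $\zeta$, and $x^\top J(x)=0$. Direct substitution gives
$$\zeta(x^+)-\zeta(x)=\frac{(Q^\top-\zeta(x)o^\top)(x^+-x)}{o^\top x^+}.$$
In particular,

$$
x^+=x-J(x)q\quad\Longrightarrow\quad \zeta(x^+)=\zeta(x)-M_xq,\qquad M_x=\frac{I+\zeta(x)\zeta(x)^\top}{(o^\top x)(o^\top x^+)}. \tag{4.7}
$$

If $\|x-o\|\le1/10$ and $\|x^+-o\|\le1/5$, the singular values of $J(x)$ and $M_x$ lie in $[1/2,2]$, and

$$
\|\zeta(x^+)-\zeta(x)\|\le2\|x^+-x\|. \tag{4.8}
$$

For $x$, we take $o$ to be the normalized all-ones vector. For $v$, we take $o=(1,0)^\top$ and $\zeta(v)=b/\beta$. Fix an absolute constant $\sigma\in(0,1/10]$ such that every $x$ with $\|x-o\|\le2\sigma$ has positive coordinates.

### 4.3 The instances

Let $h>0$ and $\delta\ge0$ be small. Let $\kappa>0$ be a small constant that depends only on $\bar\eta$ and, for Problem 1, on $\gamma$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

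For Problem 2, define
$$
y=\zeta(x)/h,\qquad t=\|x\|^2-1,\qquad \tau=h+\delta,\qquad
f_0=\kappa h^2\big(g(y)+10\chi(t/\tau)\sin w\big).
$$

For Problem 1, put $b_0=3h+\sqrt\delta$ and define
$$
y=\big(\zeta(x),\,\zeta(v)-b_0\big)/h,\qquad t=\|v\|^2-1,\qquad \tau=(b_0+2h)^2,\qquad
f_0=\kappa h^2g(y).
$$

In both cases, $t$ is an eigenvalue of $E(X)$. Multiply $f_0$ by a fixed smooth cutoff that equals $1$ when each vector is within $1/4$ of its chart center and vanishes when one is farther than $1/2$. Set $f=f_0-r_0$ on the slice, and extend $f$ to $\mathbb R^{n\times p}$ by composing it with the orthogonal projection onto the slice.

By Lemma 3, the functions $h^2g(\cdot/h)$ with $h\le1$ have uniformly Lipschitz gradients. Their values and gradients are uniformly bounded on bounded sets. The term containing $\chi$ has the same properties because $\tau\ge h$. For small $\kappa$, we therefore have

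$$
\nabla f\text{ is }1\text{-Lipschitz},\qquad\|\nabla f\|\le1+L_r, \tag{4.9}
$$

where $L_r$ is the Lipschitz constant of $r$.

Let $X_0$ be the feasible point near the chart centers with $y=\Psi(0,0)$. Put $S=\sigma_1h^{-2}$, where $\sigma_1>0$ is a small absolute constant.

**Lemma 6.** Follow any schedule from $X_0$ up to and including the first iterate, if any, with $|s|\ge S$. If $\kappa$, $\sigma_1$, $h$ and $\delta$ are sufficiently small, the following statements hold.

(a) Every iterate lies in the slice and satisfies $y\in\mathcal V$ and $|t|\le3\tau$.

(b) A normal step leaves $y$ unchanged. A tangential step has length at most $h$, changes $s$ by at most $1/10$, and satisfies $t^+-t\ge h^2(w^+-w)^2/4$.

(c) If $|s|<S$ and $t\le\delta$, then $\|T_\eta(X)-X\|\ge c\kappa h\eta$ for all $\eta\in(0,\bar\eta]$.

*Proof.* We prove (a) and (b) by induction. The induction hypothesis also includes $o^\top x>0$ and, for Problem 1,

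$$
0<\beta\le1,\qquad \big|\|x\|^2-1\big|\le-h^2g(y). \tag{4.10}
$$

These conditions hold at $X_0$, where $g=0$.

Consider an iterate with $|s|<S$. By (4.2), $h\|y\|\le C(h+\sqrt{\sigma_1})$. Also $-h^2g(y)\le h^2s\le\sigma_1$. Together with $|t|\le3\tau$, these bounds place $x$ and $v$ within $\sigma$ of their chart centers.

*Normal steps.* By Lemma 5, $y$ is unchanged. The absolute violations of the two vectors do not increase. For Problem 1, either the new $v$ has norm at most $1$, or it is no longer than the old one. In both cases $\beta\le1$ is preserved.

*Tangential steps.* Put $a=\kappa\eta\le a_0$. We solve (2.1) on the slice with $r$ replaced by formula (4.6). The resulting step has length at most $C\kappa\bar\eta h\le h\le\sigma$, and we will see that its endpoint has positive coordinates. It is then a local minimizer of the true subproblem on the slice. By convexity and Lemma 5, it equals $T_\eta(X)$.

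*Problem 2.* The gradient of $t$ is parallel to $x$ and does not affect the step. Hence
$$x^+=x-ahJ(x)(\nabla g(y)+z),\qquad z=\big(0,\ 10\chi(t/\tau)\cos w\big).$$
The coordinates of $x^+$ are positive by the choice of $\sigma$. By (4.7), case 1 of Lemma 4 applies. Thus $y^+\in\mathcal V$, and $s$ changes by at most $1/10$.

It remains to show that $t^+\le3\tau$. Whenever $t\ge2\tau$, we have $\nabla g+z=\nabla g_1$. Then (4.4) and $a\le1/16$ give

$$
\|x^+-x\|^2\le8a^2h^2\|\nabla g_1\|_{M_x}^2\le h^2\big(g_1(y)-g_1(y^+)\big). \tag{4.11}
$$

Suppose that $t^+\ge2\tau$, and consider the longest stretch of consecutive iterates with $t\ge2\tau$ that ends at the new iterate. It begins with $t\le2\tau+h^2$, and $g_1$ is nonincreasing along it.

We claim that $s$ increases by less than $4\pi$ along this stretch. Otherwise, it would pass an odd multiple of $\pi$ and then the next even multiple. Let $s'$ and $s''$ be its values on first reaching these two levels. Each exceeds its level by at most $1/10$. By (4.2), $\sin w\le-0.8$ at the first of these iterates and $\sin w\ge0.8$ at the second. So $g_1\le-s'-4$ at the first, while $g_1\ge-s''+8>-s'-4$ at the second. This contradicts monotonicity.

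Consequently, $g_1$ decreases by at most $4\pi+4+20<40$ along the stretch. Normal steps in the stretch do not increase $t$. By (4.11), $t^+\le2\tau+41h^2\le3\tau$.

*Problem 1.* The subproblem separates in $x$ and $v$. The first part gives $x^+=x-ahJ(x)\nabla_ug$. For the second, parametrize the tangent line by $v+\lambda(b,-\beta)/\|v\|$.

Since $\beta\le1$, the term $2\gamma(\beta^+-1)_+$ vanishes up to some $\lambda_0\ge0$ and then has slope $2\gamma b/\|v\|$. This slope is at least $\gamma h$, because $b/\beta=b_0+hw\ge h$. Without this term, the minimizer $\lambda_*$ would satisfy $|\lambda_*|/\eta=\|\nabla_vf_0\|\le C\kappa h\le\gamma h$. So the actual minimizer is $\min\{\lambda_*,\lambda_0\}$. In other words,

$$
v^+=v-\theta ahJ(v)\,\partial_wg,\qquad\theta\in[0,1],\qquad\beta^+\le1, \tag{4.12}
$$

and we may take $\theta=1$ unless $\beta^+=1$.

By (4.7), $y^+=y-aM\nabla g$ with $M=\operatorname{diag}(M_x,\theta M_v)$. Case 2 of Lemma 4 applies. In particular, $|w^+|<2$, so $b^+/\beta^+>h$, and the endpoint has positive coordinates. As in (4.11),
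$$\|x^+-x\|^2\le8a^2h^2\|\nabla g\|_M^2\le h^2\big(g(y)-g(y^+)\big).$$
This preserves (4.10). Finally,

$$
t^+=(\beta^+)^2\big(1+(b_0+hw^+)^2\big)-1\le(b_0+hw^+)^2\le\tau, \tag{4.13}
$$

and the first inequality is an equality if $\beta^+=1$.

In both problems, $t^+-t$ is the squared displacement of the vector whose chart contains $w$. Hence $t^+\ge t\ge-3\tau$, and (4.8) gives the last inequality in (b). This completes the induction.

*Proof of (c).* For Problem 2, $t\le\delta$ implies $z=0$. For Problem 1, it implies
$$t^+\le\delta+h^2<(b_0+hw^+)^2.$$
Then $\beta^+<1$ by (4.13), so $\theta=1$. In both cases, the step has length at least $\frac12ah\|\nabla g\|$, and Lemma 3 gives (c). ∎

### 4.4 The lower bound

**Theorem 2.** Let $d$ be the absolute constant of Section 4.1, and fix $\bar\eta\ge1$ and $n\ge p+d$. Fix either a regularizer of Problem 2, with $\nu=1$, or a regularizer of Problem 1, with $p\ge3$ and $\nu=2$.

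There are $c,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in[0,\varepsilon_0]$, some $f$ satisfying (4.9) and some $X_0\in\mathcal S_{n,p}$ have the following property. If a schedule reaches an $(\varepsilon,\delta)$-stationary point with $N$ tangential and $R$ normal steps, then

$$
N\ge\frac c{\varepsilon^2},\qquad N(R+1)\ge\frac c{\varepsilon^2\max\{\delta,\varepsilon^\nu\}}.
$$

*Proof.* Use the instance of Section 4.3 with $h=C\varepsilon$, where $C$ is so large that $c\kappa h>\varepsilon$ in Lemma 6(c). Then $\tau=O(\max\{\delta,\varepsilon^\nu\})$. Since $t\le\|E(X)\|$, no iterate is $(\varepsilon,\delta)$-stationary before $|s|$ reaches $S$. We consider the schedule only up to that time.

By Lemma 6(b), $N\ge10S$, which is the first claim. The coordinate $s$ passes at least $\lfloor S/\pi\rfloor$ consecutive nonzero multiples of $\pi$. By (4.2), $w$ alternates between values above $0.9$ and below $-0.9$ at these passages. Summing over the tangential steps gives
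$$\sum|w^+-w|\ge\lfloor S/\pi\rfloor\ge ch^{-2}.$$

The normal steps split the schedule into at most $R+1$ runs of tangential steps. Within each run, $t$ is nondecreasing and stays in $[-3\tau,3\tau]$. Lemma 6(b) therefore gives
$$\sum(w^+-w)^2\le24(R+1)\tau h^{-2}.$$
By the Cauchy–Schwarz inequality, $c^2h^{-4}\le24N(R+1)\tau h^{-2}$. This is the second claim. ∎

**Corollary 1.** In the setting of Theorem 2, let $R$ be the least number such that, for every $f$ satisfying (4.9) and every feasible $X_0$, some schedule reaches an $(\varepsilon,\delta)$-stationary point within $N$ tangential and $R$ normal steps. Then (1.1) holds for all $N\ge C\varepsilon^{-2}$.

*Proof.* Algorithm 1 is a schedule. Combine Theorem 1, for $L=1+L_r$, with Theorem 2. ∎

The same example settles the order of both rates in [16, Theorem 1].

**Corollary 2.** Under Assumption 1, run SLPG as $Y_i=T_\eta(X_i)$, $X_{i+1}=\mathcal N(Y_i)$, from a feasible $X_0$ and with a fixed $\eta\le1/(10L)$. Then

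$$
\min_{0\le i<k}\frac{\|Y_i-X_i\|}\eta\le\sqrt{\frac{2\Delta}{\eta k}},\qquad
\min_{1\le i\le k}\|E(X_i)\|\le\Big(\frac{8\eta\Delta}{3k}\Big)^2.
$$

If $n\ge p+d$, then for every large $k$ there is an instance with $r=0$ and $L=1$ on which these minima are at least $ck^{-1/2}$ and $ck^{-2}$, respectively. Here $c>0$ depends only on $\eta$.

*Proof.* The first bound follows from Lemma 1. By (2.2) and (2.4), $\|E(Y_i)\|\le\frac14\|E(Y_{i-1})\|+\|Y_i-X_i\|^2$, with the first term absent for $i=0$. Hence $\sum_i\|E(Y_i)\|\le8\eta\Delta/3$. Applying (2.4) to the smallest of the first $k$ terms gives the second bound.

For the lower bounds, use the instance for Problem 2 with $r=0$, $\delta=0$, $\bar\eta=1$ and $h=\sqrt{\sigma_1/k}$. Then $S=k$, so Lemma 6 covers the first $k$ iterations. If $t(X_i)\in[-h^4,0]$, parts (b) and (c) give $ch\le\|Y_i-X_i\|\le h$. For large $k$, it follows that $t(Y_i)\in[c^2h^2/2,\,h^2]$. The formula $t'=-t^2(3-t)/4$ then gives $t(X_{i+1})\in[-h^4,-c^4h^4/8]$. Induction finishes the proof. ∎

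## 5 Lower Bounds for Methods with Memory

In high dimension, long steps and memory do not improve the worst-case exponents. In this section $p=1$, and we write $t(x)=\|x\|^2-1$.

**Definition 3.** Let $\mathcal L_k$ be the span of the iterates $x^0,\dots,x^k$ and of the gradients of $f$ at these points. A *linear-span method* takes one of the following steps.

- A *tangential step* sets $x^{k+1}=\arg\min_{z\in\mathcal A(x^k)}\{\eta r(z)+\frac12\|z-q\|^2\}$ for any $\eta\ge0$ and $q\in\mathcal L_k$.
- A *normal step* moves to any point of $\mathcal L_k$.

All choices may depend on the whole problem.

Taking $q=x^k-\eta\nabla f(x^k)$ recovers (2.1), so Algorithm 1 is such a method.

### 5.1 A chain with one active link

We adapt the zero-chain technique of [6]. A smooth switch that controls access to the next coordinate also appears in [2]. Here access will depend on the feasibility violation.

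Define $\vartheta$ by $\vartheta(0)=0$ and $\vartheta'(s)=\max\{-|s|,s-1\}$. Then $\vartheta(s)\ge s^2/4-1$. Choose a smooth $\alpha:\mathbb R\to[0,1]$ with $\alpha(0)=1$ that vanishes on $[0.04,\infty)$. Choose a smooth $\varphi\ge0$ supported in $[-0.3,0.3]$, with $\varphi'=-1$ on $[-0.1,0.1]$. For $y\in\mathbb R^\ell$, set

$$
\psi(y)=\mu\sum_{i=1}^\ell\alpha\Big(\sum_{j<i}(0.6-y_j)_+^2\Big)\varphi(y_i),\qquad
G(y)=\sum_{i=1}^\ell\vartheta(y_i)+\psi(y).
$$

**Lemma 7.** There is an absolute constant $\mu\in(0,1/20]$ for which the following statements hold for every $\ell$.

(a) $0\le\psi\le1$, $\|\nabla\psi\|\le1/20$, and $\nabla\psi$ is $1$-Lipschitz.

(b) Suppose that $|y_{j+1}|\le0.1$. Then $\partial_i\psi(y)=0$ for $i>j+1$. If $\partial_{j+1}\psi(y)\ne0$, then $y_1,\dots,y_j\ge0.4$.

(c) If $y_\ell=0$, then $\|\nabla G(y)\|\ge\mu$.

*Proof.* The $i$th summand of $\psi$ depends only on $y_1,\dots,y_i$. It is supported in $\{y_1,\dots,y_{i-1}\ge0.4,\ |y_i|\le0.3\}$. This proves (b), and shows that the supports are disjoint.

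The argument of $\alpha$ has a $2$-Lipschitz gradient, whose norm is at most $0.4$ wherever the argument is at most $0.04$. Thus the value, gradient and gradient Lipschitz constant of each summand are at most $C\mu$. Since the supports are disjoint, (a) follows for small $\mu$.

For (c), suppose first that some $y_i$ is farther than $0.1$ from $\{0,1\}$. Then $|\vartheta'(y_i)|>0.1$, so $|\partial_iG|\ge1/20$. Otherwise, let $i$ be the first index with $|y_i|\le0.1$. All earlier coordinates are at least $0.9$, and so $\partial_iG=\vartheta'(y_i)-\mu\le-\mu$. ∎

### 5.2 The lower bound

**Theorem 3.** There are absolute constants $L,c,\varepsilon_0>0$ with the following property. Let $\nu\in\{1,2\}$, $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in[0,\varepsilon_0]$. There is an instance satisfying Assumption 1, with $p=1$, $n=O(\varepsilon^{-2})$, a feasible $x^0$, and $r=0$ if $\nu=1$, such that the following holds. If a linear-span method reaches an $(\varepsilon,\delta)$-stationary point $x$ with $F(x)\le F(x^0)$ in $N$ tangential and $R$ normal steps, then

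$$
N+R\ge\frac c{\varepsilon^2},\qquad (N+R)(R+1)\ge\frac c{\varepsilon^2\max\{\delta,\varepsilon^\nu\}}.
$$

*Proof.* Put $h=13\varepsilon/\mu$, $\tau=\delta+h^\nu$ and $\ell=\lfloor1/(16h^2)\rfloor-1$. Write $x=(x_0,hy)$ with $y\in\mathbb R^\ell$. Start at $x^0=e_0$, and let $V_j=\operatorname{span}\{e_0,\dots,e_j\}$. We regard gradients with respect to $y$ as vectors orthogonal to $e_0$.

*The instances.* For $\nu=1$, fix a smooth $\chi_0$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Take
$$f(x)=h^2\sum_i\vartheta(y_i)+h^2\chi_0\big(t(x)/\tau\big)\psi(y),\qquad r=0.$$
Assumption 1 holds with an absolute constant because $\tau\ge h$ and $|\vartheta'(s)|\le|s|$.

For $\nu=2$, let $\varrho(x)=\|x\|^2$ if $\|x\|\le2$, and $\varrho(x)=4\|x\|-4$ otherwise. Take
$$f(x)=h^2\sum_i\vartheta(y_i)-2\|x\|^2,\qquad
r(x)=2\varrho(x)+\max\{h^2\psi(y),\ |\varrho(x)-1|-\tau\}.$$
On $\{\|x\|<2\}$, the function $r$ is a maximum of three convex functions. On $\{\|x\|>3/2\}$, it equals $3\varrho-1-\tau$. So $r$ is locally convex everywhere, and hence convex. Assumption 1 holds with $L=12$.

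In both cases, $F=h^2G(y)$ wherever $|t|\le\tau$.

*The output lies outside $V_{\ell-1}$.* The output satisfies $G(y)\le G(0)\le1$. Hence $\|hy\|^2\le4(\ell+1)h^2\le1/4$. Since $\|x\|^2\ge3/4$, projection onto $x^\perp$ retains at least half the norm of any vector orthogonal to $e_0$.

The point $z=T_1(x)$ satisfies $\|z-x\|\le\varepsilon$ and $|t(z)|\le\delta+\varepsilon^2<\tau$. Thus $r$ is differentiable at $x$ and $z$, with $\|\nabla r(z)-\nabla r(x)\|\le5\varepsilon$. By the optimality condition of (2.1), the projection of $\nabla F(x)=h\nabla G(y)$ onto $x^\perp$ has norm at most $6\varepsilon$. Therefore $\|\nabla G(y)\|\le12\varepsilon/h<\mu$. Lemma 7(c) gives $y_\ell\ne0$.

*New coordinates appear only near the sphere.* We claim that there are indices $k_0<\dots<k_{\ell-1}$ such that $x^{k_j}$ satisfies

$$
|t|\le2\tau,\qquad y_1,\dots,y_j\ge0.4,\qquad|y_{j+1}|\le0.1. \tag{5.1}
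$$

For $\nu=1$, every step stays in $\mathcal L_k$. Let $k_j$ be the first index at which $\nabla f(x^k)\notin V_j$. Then $x^{k_j}\in V_j$. Since $\vartheta'(0)=0$, only the term $h\chi_0\nabla\psi$ of the gradient can leave $V_j$. Lemma 7(b) gives (5.1) and $\nabla f(x^{k_j})\in V_{j+1}$. In particular, $k_j<k_{j+1}$.

For $\nu=2$, the map $\nabla f$ preserves every $V_j$. Let $z=x^{k_j}$ be the first iterate outside $V_j$. It results from a tangential step whose base point and vector $q$ lie in $V_j$. Every subgradient of $r$ at $z$ has the form $\theta h\nabla\psi+\lambda z$, with $\theta\in[0,1]$ and $\lambda\ge0$. If $\theta>0$, then $|t(z)|\le\tau+h^2\le2\tau$ and $\lambda\ge2$. In the coordinates of $z$, the optimality condition reads
$$(1+\eta\lambda)y_i=-\eta\theta\,\partial_i\psi(y),\qquad i>j.$$
As $z\notin V_j$, we must have $\theta>0$. It follows that $|y_i|\le1/40$ for all $i>j$. Lemma 7(b) now gives $z\in V_{j+1}$ and (5.1). Again $k_j<k_{j+1}$.

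*Counting.* We have $N+R\ge\ell-1$, which is the first claim. If $R\ge(\ell-1)/2$, the second claim follows at once.

Otherwise, at least $(\ell-1)/2$ of the intervals $[k_j,k_{j+1}]$ contain no normal step. By (5.1), the endpoints of each such interval are at least $0.3h$ apart. So the steps in these intervals have total length at least $0.15h(\ell-1)\ge c/h$.

Within one run of tangential steps, $t$ increases by the squared length of each step. It increases by at most $4\tau$ between the first and last iterates of that run that satisfy (5.1). Hence the squared lengths of the steps above sum to at most $4\tau(R+1)$. The Cauchy–Schwarz inequality gives $N(R+1)\ge c/(h^2\tau)$, which proves the second claim. ∎

## 6 Conclusion

We have determined, up to constant factors, how many normal steps SLPG needs for a given budget of exact tangential steps with bounded stepsizes. When $n-p$ exceeds an absolute constant, the feasibility tolerance is at most $\varepsilon^2$, and the budget has order $\varepsilon^{-2}$, smooth and row-sparse problems need $\Theta(\varepsilon^{-1})$ normal steps in the worst case. With the entrywise $\ell_1$ norm and $p\ge3$, the count $\Theta(\varepsilon^{-2})$ of the original method is already optimal in order. The cause is a tangency between the manifold and a kink of the regularizer, which turns a violation $t$ into an obstacle of width about $\sqrt t$.

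For $p=1$, the $\ell_1$ norm belongs to Problem 2, and our construction leaves the case $p=2$ open. Our hard objectives are not quadratic, so the exact trade-off for the sparse PCA objective also remains open.
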